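# A SHORT CONSISTENCY PROOF FOR THE MULTIVARIABLE TAIL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meerschaert and Scheffler estimate the tail indices of dependent heavy tailed random vectors from the eigenvalues of the sample covariance matrix. Their consistency theorem assumes that this matrix, normed by a regularly varying sequence of operators, is weakly relatively compact with almost surely positive definite limit points. It also assumes that the spectral subspaces of the exponent are mutually orthogonal and invariant under the norming. We give a short proof under the same assumptions. The sample covariance matrix is trapped between two matrix powers, and the matrix logarithm preserves these inequalities. The result is a single matrix limit, from which the eigenvalues and eigenprojections follow by continuity. This recovers every spectral subspace, where the original argument recovers the first and the last, and hence all of them when there are at most three.

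*Key words and phrases.* heavy tails, sample covariance matrix, regularly varying operators, spectral decomposition, matrix logarithm.

## 1. Introduction

When data have infinite variance, the speed at which their sum of squares grows reveals the thickness of the tails. For vector data this speed depends on the direction, and one would like to recover both the growth rates and the directions. Meerschaert and Scheffler [9] do this for independent observations, using the eigenvalues and eigenvectors of the sample covariance matrix $M_n$. In [11] they allow dependence. They assume there that a regularly varying norming, compatible with an orthogonal spectral decomposition, keeps $nM_n$ weakly relatively compact with positive definite limit points. Their main result, Theorem 9.1, gives the limits of the normalized log-eigenvalues. Its companion, Theorem 9.4, identifies the subspaces with the lightest and heaviest tails. In this paper we obtain both at once, under the same assumptions, by showing that the matrix $\log(nM_n)/(2\log n)$ converges in probability.

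The proof in [11] treats the largest and smallest eigenvalues separately, and reaches the others through compressions and the Courant–Fischer theorem. Two further propositions handle the eigenvectors. The growth and limiting directions of the norming operators are taken from the book [10], and the last step for the projections is referred to [9, 10]. Becker-Kern and Pap [2] extend the method to operator selfsimilar processes. Abry and Didier [1] prove a wavelet analogue, again by Courant–Fischer. A separate argument there recovers all the eigenvectors when the exponent has simple real eigenvalues and orthogonal eigenvectors. Chen and Kaul [4] find the eigenvalue exponents of a deterministic matrix with diagonal power scaling from its characteristic equation.

The proof below needs no minimax principle and no separate eigenvector estimates, and it uses no result from [9, 10, 11]. Its prerequisites are the spectral theorem, the Jordan form, continuity of eigenvalues, and the Portmanteau theorem. We know of no earlier proof of the theorem along these lines, but the ingredients are classical. Monotonicity of the matrix logarithm goes back to Löwner [8]. Bounding a rescaled matrix by multiples of the identity is a familiar way to compare eigenvalues, as in Ostrowski's theorem [6, Section 4.5]; compare also [1] and Demmel and Veselić [5]. Collecting growth rates and directions into one symmetric matrix is standard for Lyapunov exponents. The closest idea there is due to Kaimanovich [7], who describes Lyapunov regularity by comparison with the powers of a positive definite matrix.

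## 2. Matrix logarithms

All matrices are real and $d\times d$. We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $t^A=\exp(A\log t)$ for $t>0$. For symmetric matrices, $A\le B$ means that $B-A$ is nonnegative definite, and $A<B$ means that $B-A$ is positive definite. If $A\le B$ then $CAC'\le CBC'$ for every $C$.

Suppose that $A=\sum_j\lambda_j\theta_j\theta_j'>0$ with $\theta_1,\dots,\theta_d$ orthonormal. Its logarithm is $\log A=\sum_j(\log\lambda_j)\theta_j\theta_j'$. In particular $\log(t^H)=H\log t$ for symmetric $H$. The property we need is
$$0<A\le B\quad\Longrightarrow\quad \log A\le\log B. \tag{2.1}$$
Here is the usual proof, see for example Tropp [12, Section 8.4]. Completing the square gives $x'A^{-1}x=\max_y\,(2x'y-y'Ay)$, so inversion reverses the order on positive definite matrices. Hence $(A+tI)^{-1}\ge(B+tI)^{-1}$ for all $t\ge0$. Now (2.1) follows from the formula
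$$\log A=\int_0^\infty\left[(1+t)^{-1}I-(A+tI)^{-1}\right]dt,$$
which reduces to an elementary integral on each eigenvector of $A$.

## 3. The spectral decomposition

Let $E$ be a matrix, and let $a_1<\cdots<a_p$ be the distinct real parts of its eigenvalues. Grouping generalized eigenspaces by real part gives the *spectral decomposition* $\mathbb R^d=V_1\oplus\cdots\oplus V_p$. Here $V_i$ is $E$-invariant, and the eigenvalues of $E$ on $V_i$ have real part $a_i$. As in [11], we assume that these subspaces are mutually orthogonal. Let $\pi_i$ be the orthogonal projection onto $V_i$, and define the symmetric matrix
$$D=a_1\pi_1+\cdots+a_p\pi_p. \tag{3.1}$$
Put $d_i=\dim V_i$ and
$$J_i=\{j:\ d_1+\cdots+d_{i-1}<j\le d_1+\cdots+d_i\}.$$
Counting multiplicity, the $j$th smallest eigenvalue of $D$ is $a_i$ when $j\in J_i$.

Since $D$ acts as a scalar on each $V_i$, it commutes with every matrix that leaves all the $V_i$ invariant, and in particular with $E$. The eigenvalues of $N=D-E$ have real part zero. By the Jordan form, each entry of $e^{sN}$ is a linear combination of terms $s^k\cos\omega s$ and $s^k\sin\omega s$ with $0\le k<d$ and $\omega$ real. Therefore
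$$\|t^{N}\|+\|t^{-N}\|=O\big((\log t)^{d-1}\big)\quad\text{as }t\to\infty. \tag{3.2}$$

A sequence $(B_n)$ of invertible matrices is *regularly varying with index $-E$* if
$$B_{[\lambda n]}B_n^{-1}\to\lambda^{-E}\quad\text{as } n\to\infty,\text{ for each }\lambda>0, \tag{3.3}$$
where $[\,\cdot\,]$ is the integer part. It is *spectrally compatible* with $-E$ if each $B_n$ leaves every $V_i$ invariant. In that case each $B_n$ commutes with $D$.

## 4. Consistency proof for the tail estimator

Let $\boldsymbol X_1,\boldsymbol X_2,\dots$ be random vectors in $\mathbb R^d$, not necessarily independent, and let
$$M_n=\frac1n\sum_{t=1}^n\boldsymbol X_t\boldsymbol X_t'.$$
Write $0\le\lambda_{1n}\le\cdots\le\lambda_{dn}$ for the eigenvalues of $M_n$, and let $\theta_{1n},\dots,\theta_{dn}$ be any measurable choice of corresponding orthonormal eigenvectors. For $n\ge2$ define
$$\hat a_{jn}=\frac{\log(n\lambda_{jn})}{2\log n},\qquad \pi_{in}=\sum_{j\in J_i}\theta_{jn}\theta_{jn}',$$
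and
$$\hat D_n=\frac{\log(nM_n)}{2\log n}=\sum_{j=1}^d\hat a_{jn}\,\theta_{jn}\theta_{jn}'. \tag{4.1}$$
If $M_n$ is singular, set $\hat D_n$ and all the $\hat a_{jn}$ equal to zero. This event will have probability tending to zero, so the convention does not affect any limit.

**Basic Assumptions:** The spectral subspaces $V_1,\dots,V_p$ of $E$ are mutually orthogonal. There is a nonrandom sequence $(B_n)$, regularly varying with index $-E$ and spectrally compatible with $-E$, for which the matrices $W_n=nB_nM_nB_n'$ satisfy:

(A1) Every subsequence of $(W_n)$ has a further subsequence that converges in distribution.

(A2) Every such limit is positive definite with probability one.

These are the assumptions of [11, Section 9], with two omitted because we do not use them. One is $a_1>1/2$. The other is that $\theta'M\theta$ has no atom at zero for any limit $M$ and unit vector $\theta$, which already follows from (A2).

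**Theorem 4.1.** *Under the basic assumptions, $P\{M_n>0\}\to1$, and the following limits hold in probability as $n\to\infty$:*

(a) *$\hat D_n\to D$;*

(b) *$\hat a_{jn}\to a_i$ for every $i=1,\dots,p$ and $j\in J_i$;*

(c) *$\pi_{in}\to\pi_i$ for every $i=1,\dots,p$.*

Part (b) is Theorem 9.1 of [11]. Part (c) contains Theorem 9.4 of [11], which covers $i=1$ and $i=p$, and Corollary 9.7, which covers $p\le3$.

We first show that $B_n$ differs from $n^{-D}$ by less than any power of $n$. This is a form of the standard growth bounds for regularly varying operators [10, Chapter 4]. We prove it directly from (3.3), by the iteration familiar from scalar regular variation.

**Proposition 4.2.** *Under the basic assumptions, let $L_n=B_nn^D$. For every $\varepsilon>0$ we have $\|L_n\|\le n^\varepsilon$ and $\|L_n^{-1}\|\le n^\varepsilon$ for all large $n$.*

*Proof.* The function $\kappa(A)=\max\{\|A\|,\|A^{-1}\|\}$ is continuous and submultiplicative on invertible matrices. By (3.2) we can fix an integer $q\ge2$ with $\kappa(q^N)<q^\varepsilon$. Write $m=[n/q]$. Taking $\lambda=1/q$ in (3.3) and inverting gives $B_nB_m^{-1}\to q^{-E}$. Since $D$ commutes with $E$ and with each $B_n$,
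$$L_nL_m^{-1}=(n/m)^D\,B_nB_m^{-1}\to q^Dq^{-E}=q^N.$$
Hence there is an $n_0\ge q$ such that $\kappa(L_nL_m^{-1})\le q^\varepsilon\le(n/m)^\varepsilon$ for all $n\ge n_0$. For these $n$ we have $1\le m<n$ and
$$n^{-\varepsilon}\kappa(L_n)\le m^{-\varepsilon}\kappa(L_m).$$
By induction, $n^{-\varepsilon}\kappa(L_n)$ never exceeds its maximum over $n<n_0$. Thus $\kappa(L_n)=O(n^\varepsilon)$ for every $\varepsilon>0$. Using this with $\varepsilon/2$ in place of $\varepsilon$ gives the claim. □

**Proposition 4.3.** *Under the basic assumptions, for every $\varepsilon>0$ the inequalities*
$$n^{2(D-\varepsilon I)}\le nM_n\le n^{2(D+\varepsilon I)} \tag{4.2}$$
*hold with probability tending to one.*

*Proof.* The sets $G_k=\{A:\ k^{-1}I<A<kI\}$, for real $k>1$, are open in the space of symmetric matrices. They increase to the set of all positive definite matrices. Suppose that $W_n\Rightarrow M$ along a subsequence. Along that subsequence, for each fixed $k$,
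$$\liminf P\{W_n\in G_{n^\varepsilon}\}\ge\liminf P\{W_n\in G_k\}\ge P\{M\in G_k\},$$
where the second inequality is the Portmanteau theorem for open sets [3, Theorem 2.1]. By (A2) the right side tends to one as $k\to\infty$. By (A1) every subsequence contains one of this kind, so $P\{W_n\in G_{n^\varepsilon}\}\to1$ along the whole sequence.

For a unit vector $x$, put $y=(L_n')^{-1}x$. Proposition 4.2 with $\varepsilon/2$ gives $n^{-\varepsilon}\le\|y\|^2\le n^{\varepsilon}$ for all large $n$, uniformly in $x$. Since
$$n^{-D}(nM_n)n^{-D}=L_n^{-1}W_n(L_n')^{-1},$$
the quadratic form of this matrix at $x$ equals $y'W_ny$. So for large $n$, on the event $\{W_n\in G_{n^\varepsilon}\}$,
$$n^{-2\varepsilon}I\le n^{-D}(nM_n)n^{-D}\le n^{2\varepsilon}I.$$
Multiplying on the left and on the right by the symmetric matrix $n^D$ gives (4.2). □

*Proof of Theorem 4.1.* When (4.2) holds, $M_n$ is positive definite. Take logarithms using (2.1), and divide by $2\log n$, to get
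$$D-\varepsilon I\le\hat D_n\le D+\varepsilon I.$$
This says that $\|\hat D_n-D\|\le\varepsilon$, so Proposition 4.3 gives $P\{M_n>0\}\to1$ and (a).

By (4.1), $\hat a_{jn}$ is the $j$th smallest eigenvalue of $\hat D_n$. The ordered eigenvalues of a symmetric matrix are continuous functions of the matrix, so (a) implies (b).

For (c), choose a real polynomial $f$ with $f(a_i)=1$ and $f(a_r)=0$ for $r\ne i$. By (a), $f(\hat D_n)\to f(D)=\pi_i$ in probability. By (4.1) and (b),
$$\|\pi_{in}-f(\hat D_n)\|=\max_{1\le j\le d}\big|\mathbf 1_{J_i}(j)-f(\hat a_{jn})\big|\to0$$
in probability. Together these give (c). □

This completes the proof of the theorems of [11]. The inequalities (4.2) also give a rate for the eigenvectors. It is an asymptotic counterpart of the bounds of Demmel and Veselić [5] for eigenvectors of diagonally scaled positive definite matrices; see also [1, Proposition 3.1].

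**Corollary 4.4.** *Under the basic assumptions, if $j\in J_i$, $r\ne i$ and $\delta>0$, then*
$$P\big\{\|\pi_r\theta_{jn}\|\le n^{-|a_i-a_r|+\delta}\big\}\to1.$$

*Proof.* Let $\varepsilon=\delta/2$ and $\theta=\theta_{jn}$. With probability tending to one, both (4.2) and $|\hat a_{jn}-a_i|\le\varepsilon$ hold. The lower bound in (4.2), and the inverse of the upper bound, then give
$$n^{2(a_r-\varepsilon)}\|\pi_r\theta\|^2\le\theta'(nM_n)\theta=n^{2\hat a_{jn}}\le n^{2(a_i+\varepsilon)},$$
$$n^{-2(a_r+\varepsilon)}\|\pi_r\theta\|^2\le\theta'(nM_n)^{-1}\theta=n^{-2\hat a_{jn}}\le n^{-2(a_i-\varepsilon)}.$$
Use the first line if $a_r>a_i$ and the second if $a_r<a_i$. □

**Example 4.5.** The portfolio model of [11, Example 5.5 and Section 8] has a symmetric exponent $E$. The $V_i$ are then its eigenspaces, and $D=E$. Under the basic assumptions, Theorem 4.1(a) says that
$$\frac{\log(nM_n)}{2\log n}\to E\quad\text{in probability.}$$
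So the one variable formula for estimating the reciprocal tail index, read as a matrix formula, estimates the whole exponent. When $E$ is not symmetric, the limit is $D$ and not $E$.

*Remark* 4.6. The formula defining $M_n$ was used only to know that $M_n$ is symmetric and nonnegative definite. The results therefore hold for any such random matrices satisfying the basic assumptions. In particular they hold for the centered sample covariance matrix whenever it satisfies those assumptions, which is the form used for moving averages in [11, Example 9.9].

## 5. Conclusions

Under the basic assumptions, consistency of the multivariable tail estimator comes from three facts. The norming operators agree with $n^{-D}$ up to an arbitrarily small power of $n$. With high probability, the normed sample covariance matrix agrees with the identity in the same sense. Finally, the logarithm preserves matrix inequalities. Hence $\log(nM_n)/(2\log n)$ converges in probability to $D$, whose eigenvalues are the real parts $a_i$ and whose eigenspaces are the spectral subspaces $V_i$. Repeated eigenvalues, complex eigenvalues and Jordan blocks of the exponent need no separate treatment, and neither do the intermediate subspaces.
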